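# Bandlimited Signal Reconstruction From Polynomially Many Unordered Samples at Unknown Locations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic one-dimensional field of bandwidth $b$ is sampled at $n$ independent uniform locations. Neither the locations nor their order is known, so the data amount to a histogram. Kumar observed that these data cannot determine the field, and obtained distortion $O(b^3/n)$ when the order is supplied.

It is shown here that the order can be dropped at polynomial cost. Outside a set of fields whose Gaussian measure vanishes as $b$ grows, the field is estimated up to shift and reflection with distortion at most $b^C/n$, where $C$ is an absolute constant. Accurate readings are essential: with Gaussian noise of fixed variance, $\exp(b^{1/3})$ samples do not suffice.

## I. Introduction

Sensors scattered over a region are cheap to deploy and expensive to localize. Kumar [1] asked whether a bandlimited field can be recovered when only the distribution of the sensor locations is known. For uniform deployment the answer is negative, because shifting the field does not change the law of a reading. His positive results therefore assume that the spatial order of all sensors is known.

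A shift and a reflection amount to one real number and one bit, whereas the order of $n$ sensors almost localizes them. This leaves open whether the *shape* of the field can be learned from the readings alone, with a number of sensors comparable to that in the ordered problem. Uniqueness for exact data would not settle this, since inversion could be exponentially unstable in $b$.

The main results are the following.

1. With additive Gaussian noise of fixed variance, a typical field cannot be recovered from $\exp(b^{1/3})$ unordered samples.
2. With perfect samples, the histogram determines a typical field up to shift and reflection, with a Lipschitz constant polynomial in $b$. A minimum-distance estimate therefore has distortion at most $b^C/n$.

The second result occupies most of the paper. Each extremum leaves a square-root singularity in the histogram, which reveals its height and local shape. These unordered pieces must be assembled. Analytic continuation supplies a starting interval. Agreement then spreads by a zero count, which works because the density of extrema is $\sqrt{3/5}>2/3$ of the Nyquist rate. At first the accuracy is too low to select the correct next piece. This is overcome by showing that two fields with nearly equal histograms can be perturbed together in almost every direction. The perturbations identify the pieces.

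*Prior art:* Unknown locations have been studied on a grid [4], with known order [1], [2], [5], and with a known set of measurement vectors [6]. Mallick and Kumar [3] asked whether shift and reflection are the only ambiguities under uniform deployment. They noted that $g(t)$ and $g(2t)$ have the same histogram, so some fields must be excluded, and turned to nonuniform deployment on a grid.

The closest uniqueness results concern return probabilities of random walks, which are the moments of a Laurent polynomial. Zhou [7] treated symmetric walks and Larsen [8] generic unbiased walks. Uniqueness can fail in high dimension [9]. These results concern exact data. To the best of my knowledge, no polynomial sample bound was known for the present model.

Several ideas are borrowed. Continuing the difference of two inverse branches is Larsen's approach, and Lemma 3.6 adapts it to entire functions. The singularities are those of Van Hove [10]. Differentiating the data map is in the spirit of variational Torelli arguments [11]. Lemma 3.1 follows the concentration method of [12], and Theorem 3.1 uses moment matching as in [13].

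*Organization:* Section II gives the model and the classical tools. Section III contains the results and proofs. Section IV concludes.

## II. Problem setup and classical tools

Throughout, $b$ is large. The letter $C$ denotes absolute constants that may change from line to line, and $C_K$ may depend on $K$.

### A. Field model and its properties

Rescale space so that the period is $M=2b+1$, and put $\mathbb T=\mathbb R/M\mathbb Z$. Let $V$ be the space of real fields
$$g(t)=\sum_{k=-b}^b a_ke^{2\pi ikt/M},\qquad \|g\|^2=\int_{\mathbb T}g^2 .$$
Its reproducing kernel is $S_x=S(\cdot-x)$, where $S(t)=\sin(\pi t)/(M\sin(\pi t/M))$ and $\|S_x\|=1$. Together with Bernstein's inequalities this gives
$$\|g\|_\infty\le\|g\|,\qquad |g(z)|\le\|g\|_\infty e^{\pi|\operatorname{Im}z|},\qquad \|g'\|_\infty\le\pi\|g\|_\infty. \tag{1}$$

Let $\mu$ be the standard Gaussian measure on $V$. Equivalently, the Nyquist samples $g(1),\dots,g(M)$ are independent $\mathcal N(0,1)$ variables. Let $\mathcal H$ be the space of real entire functions with locally uniform convergence. As $b\to\infty$, $g$ converges in law in $\mathcal H$ to the stationary Gaussian process $g_\infty$ with covariance $\sin(\pi t)/(\pi t)$. This process is ergodic and has exponential type. By Rice's formula [14], its real critical points have intensity $\sqrt{3/5}>0.77$.

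Critical points are real unless stated otherwise. Near a nondegenerate one $x$, write
$$g(t(\zeta))=g(x)\pm\zeta^2,\qquad t(\zeta)=x+\sum_{l\ge1}w_l\zeta^l,\qquad w_1=\sqrt{2/|g''(x)|}.$$
Each $w_l$ is a polynomial in $|g''(x)|^{-1/2}$ and the derivatives of $g$ at $x$. The odd coefficients describe the width $t(\zeta)-t(-\zeta)$ of the extremum. Define the *signature*
$$J_K(g,x)=\big(g(x),\,g''(x),\,w_3,w_5,\dots,w_{2K+1}\big).$$
It is invariant under shifts and reflections. Let $\dot J_K(g,x;h)$ be its derivative when $g$ moves in the direction $h$ and the critical point is followed. In particular,
$$\dot J_0(g,x;h)=\big(h(x),\ h''(x)-h'(x)g'''(x)/g''(x)\big). \tag{2}$$

### B. Sensor deployment and distortion

The locations $U_1,\dots,U_n$ are independent and uniform on $\mathbb T$. Only the readings $g(U_l)$ are observed. Let $F_g$ be their distribution function and $F_{g,n}$ their empirical distribution function. Put
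$$\operatorname{dist}(f,g)=\min_{\tau,\pm}\|f(\tau\pm\cdot)-g\|_\infty .$$
The distortion of an estimate $\widehat G\in V$ is $\mathbb E\operatorname{dist}(\widehat G,g)^2$. After alignment, it dominates the mean-squared error used in [1].

### C. Classical results

**Fact 2.1** (Dvoretzky–Kiefer–Wolfowitz [15]). $\mathbb E\|F_{g,n}-F_g\|_\infty^2\le1/n$.

**Fact 2.2** ([16], [17]).

(a) (Poisson bound.) If $d$ has exponential type at most $\pi$ and is bounded on $\mathbb R$, then for nonreal $z$,
$$\log|d(z)|\le\pi|\operatorname{Im}z|+\frac{|\operatorname{Im}z|}{\pi}\int_{\mathbb R}\frac{\log|d(s)|}{|z-s|^2}\,ds .$$

(b) (Cartan.) Let $u$ be analytic on $|z|\le10$, with $|u|\le e^A$ and $|u(0)|\ge e^{-A}$. Then $|u|\ge e^{-CA}$ on some circle $|z|=r$ with $1\le r\le3/2$.

(c) (Two constants.) Let $u$ be analytic and bounded by $\Delta$ on the unit disc. If $|u|\le\varepsilon$ on a subinterval of $[-1/2,1/2]$ of length $1/8$, then $|u|\le\varepsilon^\nu\Delta^{1-\nu}$ on $|z|\le1/2$. Here $\nu\in(0,1)$ is absolute.

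(d) (Denjoy–Carleman–Ahlfors.) For an entire function $f$ of exponential type, each set $\{|f|>L\}$ has at most two components.

**Fact 2.3** (Gaussian isoperimetry [18]). If a set of fields has probability at least $p$, its $r$-neighbourhood in $\|\cdot\|$ has probability at least $1-C_pe^{-r^2/4}$. The same holds for $g_\infty$, with perturbations of type at most $\pi$ measured in $L^2(\mathbb R)$.

## III. Sampling and estimation with unordered samples

### A. Polynomially many noisy samples are not enough

**Theorem 3.1.** *Fix $\sigma>0$. Let $g\sim\mu$, and add independent $\mathcal N(0,\sigma^2)$ noise to each reading. If $n\le\exp(b^{1/3})$, then for every estimate,*
$$\mathbb P\Big(\min_{\tau,\pm}M^{-1}\|\widehat G(\tau\pm\cdot)-g\|^2\le\tfrac14\Big)\to0\qquad(b\to\infty).$$

*Proof:* We may restrict to $\|g\|_\infty\le\log b$, an event of probability tending to one. Put $p=\lceil b^{1/3}\rceil$. The density of a reading relative to $\mathcal N(0,\sigma^2)$ has orthonormal Hermite coefficients
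$$c_k=\mathbb E[g(U_1)^k\mid g]\big/(\sigma^k\sqrt{k!}).$$
For large $b$, $|c_k|\le e^p$ and $\sum_{k>p}c_k^2\le e^{-6p}$.

Rounding $c_1,\dots,c_p$ to multiples of $e^{-3p}$ divides the fields into at most $e^{5p^2}$ classes. Within a class, the laws of $n$ readings differ in total variation by at most $n\sqrt{p+4}\,e^{-3p}=o(1)$. So the data may be generated from a class representative.

The fields for which a given output succeeds are covered by $O(b^2)$ balls of radius $0.6\sqrt M$, by discretizing $\tau$. Each has measure at most $e^{-M/C}$. The success probability is therefore at most $o(1)+Cb^2e^{5p^2-M/C}\to0$. ∎

### B. Estimation from polynomially many perfect samples

**Theorem 3.2 (Stability).** *There are an absolute constant $C$ and sets $\mathcal G_b\subset V$ with $\mu(\mathcal G_b)\to1$ such that*
$$\operatorname{dist}(f,g)\le b^C\|F_f-F_g\|_\infty\qquad\text{for all }f,g\in\mathcal G_b .$$

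Fix a sequence in $\mathcal G_b$ whose distribution functions are dense in $\{F_f:f\in\mathcal G_b\}$. Let $\widehat G$ be its first member that minimizes $\|F_f-F_{g,n}\|_\infty$ to within $1/n$.

**Theorem 3.3 (Distortion).** *For every $g\in\mathcal G_b$ and every $n$,*
$$\mathbb E\operatorname{dist}(\widehat G,g)^2\le 9b^{2C}/n .$$

*Proof:* We have $\|F_{\widehat G}-F_g\|_\infty\le2\|F_{g,n}-F_g\|_\infty+1/n$. Apply Theorem 3.2 and Fact 2.1. ∎

By Lemma 3.3(a) below, errors of size at most $s$ in the readings change this bound to $b^{C'}(1/n+s)$, with $C'$ absolute. Thus $O(\log b)$ bits per sensor suffice for any inverse-polynomial distortion.

The rest of this section proves Theorem 3.2.

### C. Typical fields

Call a critical point $x$ of $g$ *sharp* if $|g''(x)|>1/H$ and $|g|<H$ on the disc $|z-x|\le1$. The absolute constant $H$ is fixed in Lemma 3.1. There is $\delta_0=\delta_0(H)\in(0,1/2)$ such that $|g''|\ge1/(2H)$ on $[x-\delta_0,x+\delta_0]$. In particular, sharp points are $\delta_0$-separated.

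Suppose that $|f-g|\le s$ on this disc, with $s$ small. Then $f$ has exactly one critical point $y$ within $\delta_0$ of $x$, and $|y-x|\le Cs$. Taylor expansion gives, for $h\in V$,
$$\begin{aligned}|J_0(f,y)-J_0(g,x)-\dot J_0(g,x;f-g)|&\le Cs^2,\\ |\dot J_0(f,y;h)-\dot J_0(g,x;h)|&\le Cs\|h\|.\end{aligned} \tag{3}$$

**Lemma 3.1.** *For a suitable $H$ and all $1\le\ell\le M$, the probability that $(0,\ell)$ contains fewer than $0.72\ell$ sharp points is at most $Ce^{-\ell/C}$. The same holds for $g_\infty$.*

*Proof:* Count the critical points with $|g''(x)|>2/H$ and $|g|<H/2$ on $|z-x|\le2$. For large $H$ their intensity for $g_\infty$ exceeds $0.76$. By lower semicontinuity this also holds for large $b$. Their number in $(0,\ell)$ is at most $C\ell$, so it exceeds $0.75\ell$ with probability at least $1/C$.

Subharmonicity and Parseval's identity give
$$\sum_m\sup_{|z-m|\le3}|d(z)|^2\le C\|d\|^2,$$
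where $m$ runs over the integers in a period (all integers in the case of $g_\infty$). Hence, under a perturbation with $\|d\|\le\sqrt\ell/C$, all but $0.01\ell+C$ of the counted points persist as distinct sharp points in $(0,\ell)$. Apply Fact 2.3. ∎

For an integer $m$, called a *site*, put
$$X_g(m)=1+\sup_{|z-m|\le10}|g(z)|+\big|\log|g'(m)|\big|.$$
Fix $\theta\in(0,1)$, an integer $\ell_0$ and an open set $O\subset\mathcal H$. Call $g$ *typical* if the following hold.

- **(T1)** $\|g\|_\infty\le\log b$ and $|g'|+|g''|\ge b^{-2}$ on $\mathbb T$. The values at distinct critical points differ by at least $b^{-C}$.
- **(T2)** $|g'(m)|\ge b^{-2}$ at every site. Every open interval of length $\ell\in[C\log b,M]$ contains at least $0.7\ell$ sharp points.
- **(T3)** $\sum_{m=1}^MX_g(m)^2\le CM$.
- **(T4)** For all but $\theta M$ sites, $g(m+\cdot)\in O$ and $(m,m+\ell_0)$ contains at least $0.72\ell_0$ sharp points.

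By Jensen's formula, the cell $[m,m+1)$ contains at most $CX_g(m)$ critical points. So (T3) and Cauchy–Schwarz show that
$$\text{any }sM\text{ cells contain at most }C\sqrt s\,M\text{ critical points.} \tag{4}$$

**Lemma 3.2.** *If $\mathbb P(g_\infty\in O)>1-\theta/2$ and $\ell_0$ is large in terms of $\theta$, then $g$ is typical with probability tending to one.*

*Proof:* The supremum bound follows from (1) and a union bound on a grid. For the second part of (T1), use a grid of $O(b^3\log b)$ points. At each, $|g'|+|g''|\le2b^{-2}$ has probability $O(b^{-4})$.

Distinct critical points are now at distance at least $b^{-3}$. For $x,y$ this far apart, the vector $(g'(x),g'(y),g(x)-g(y))$ has density at most $b^C$, because two-point Hermite interpolation in $V$ is solvable with norm $b^C$. A grid of spacing $s$ bounds the probability of two critical values within $s$ by $(M/s)^2b^Cs^3$. This tends to zero when $s$ is a sufficiently negative power of $b$.

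Property (T2) follows from Lemma 3.1 and union bounds.

The translates of $g$ to two independent uniform sites converge to independent copies of $g_\infty$, since $|S(t)|\le1/(2|t|)$ for $|t|\le M/2$. Therefore the empirical law of the translates $g(m+\cdot)$ converges in probability to the law of $g_\infty$. This gives (T4), whose conditions are open. It also gives (T3), since $X_g(0)$ is almost surely continuous in $g$ and has bounded fourth moment. ∎

### D. The histogram determines the unordered signatures

**Lemma 3.3.** *Let $f,g$ satisfy (T1), and let $\|F_f-F_g\|_\infty\le\varepsilon$ with $0<\varepsilon\le b^{-C}$.*

*(a) $|F_g(v)-F_g(v')|\le b^C|v-v'|^{1/2}$.*

*(b) There is a bijection between the critical points $y$ of $f$ and $x$ of $g$, whose matched points are called partners, such that*
$$|J_K(f,y)-J_K(g,x)|\le b^{C_K}\varepsilon^{\nu^2}.$$

*(c) If also $\rho=\|f-g\|_\infty\le b^{-C}$, then partners satisfy $|y-x|\le b^C\rho$ and*
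$$|J_0(f,y)-J_0(g,x)|\le b^C\varepsilon^{\nu^2}(\rho+\varepsilon)^{1-\nu^2}.$$

*Proof:* If $|g'(t)|\le b^{-6}$, then (T1) and (1) give a critical point $x$ with $|t-x|\le2b^2|g'(t)|$ and $|g(t)-g(x)|\le2b^2g'(t)^2$. Each level is attained at most $2b$ times. It follows that
$$F_g'(v)\le b^C\big(\min_c|v-c|\big)^{-1/2}, \tag{5}$$
where $c$ runs over the critical values. This proves (a).

Let $x$ be a maximum with value $c$; minima are symmetric. By the preceding estimate and the separation of critical values, all other real solutions of $g=c$ have $|g'|\ge b^{-C}$. The inverse function theorem gives, for $|u|<r=b^{-C}$,
$$F_g(c+u)=\Phi_g(u)-\sqrt{\max(-u,0)}\;\Psi_g(u),\qquad \Psi_g(u)=\frac2M\sum_{l\ge0}w_{2l+1}(-u)^l .$$
Both $\Phi_g$ and $\Psi_g$ are analytic and bounded by $b^C$ on the complex disc $|u|<r$. Also $\Psi_g(0)\ge b^{-C}$.

Thus $F_g$ increases by at least $4\varepsilon$ on $[c-b^C\varepsilon^2,c]$, and $F_f$ increases there by at least $2\varepsilon$. By (5), $f$ has a critical value $c'$ with $|c-c'|\le b^C\varepsilon^2$. It belongs to a maximum, since $F_g$ is $b^C$-Lipschitz on $[c,c+r/2]$, whereas a minimum would give $F_f$ square-root growth there. Symmetry and separation make this correspondence a bijection.

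By (a), $|F_f(c'+u)-F_g(c+u)|\le b^C\varepsilon$. Let $\Delta\ge\varepsilon$ bound $\Phi_f-\Phi_g$ and $\Psi_f-\Psi_g$ on the disc. Apply Fact 2.2(c) to $\Phi_f-\Phi_g$, using $u>0$. Then apply it to $\Psi_f-\Psi_g$, using $u\in[-r/4,-r/8]$. The result is
$$|\Psi_f-\Psi_g|\le b^C\varepsilon^{\nu^2}\Delta^{1-\nu^2}\qquad(|u|\le r/2).$$
Cauchy's estimates with $\Delta=b^C$ prove (b).

In case (c), separation forces the partner of $x$ to be the nearby critical point of $f$. The corresponding inverse branches differ by at most $b^C\rho$, so we may take $\Delta=b^C\rho+\varepsilon$. ∎

### E. Matched fields can be perturbed together

For $f,g$ as in Lemma 3.3, define a linear map on $V\oplus V$ by
$$\mathcal L(h,k)=\big(\dot J_K(f,y;h)-\dot J_K(g,x;k)\big)_{\text{partners }(y,x)} .$$
Given $B\ge1$, let $Z$ be the span of the eigenvectors of $\mathcal L^*\mathcal L$ with eigenvalue at most $b^{-2B}$. Its elements are joint perturbations that almost preserve the agreement of signatures.

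**Lemma 3.4.** *Given $K,B,\theta$, there are $B'$ and sets $\mathcal E_b$ with $\mu(\mathcal E_b)\to0$ such that*
$$\dim Z\ge(1-\theta)M$$
*whenever $f,g$ satisfy (T1), $g\notin\mathcal E_b$ and $\|F_f-F_g\|_\infty\le b^{-B'}$.*

*Proof:* Let $\mathcal B$ be the set of pairs satisfying (T1) and the last inequality, but with $\dim Z<(1-\theta)M$.

Suppose $(f,g)$ and $(f+h,g+k)$ lie in $\mathcal B$ at distance at most $r\le b^{-C}$. By (T1), critical points persist and partners remain partners. Lemma 3.3 and Taylor expansion give
$$\|\mathcal L(h,k)\|\le b^{C_K}\big(r^2+b^{-\nu^2B'}\big).$$
Choose $B_0$ large, then an integer $p$ with $p\theta>2B_0+3$, and then $B'$ large. The right side is then at most $rb^{-B-1}$ for all $r\in[b^{-B_0-p},b^{-B_0}]$. For these $r$, the vector $(h,k)$ lies within $r/b$ of $Z$.

Consequently, the part of $\mathcal B$ in a ball of radius $r$ centred in $\mathcal B$ is covered by $(3b)^{(1-\theta)M}$ balls of radius $4r/b$ centred in $\mathcal B$.

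Initially, $\mathcal B$ is covered by $(3b^{B_0+1})^{2M}$ such balls of radius $b^{-B_0}$. Refine $p$ times, and let $\mathcal E_b$ be the projection of the final cover to the second factor. A ball of radius $r$ in $V$ has measure at most $r^M$. Hence
$$\mu(\mathcal E_b)\le\big(9\cdot12^p\,b^{2B_0+2-p\theta}\big)^M\to0.\qquad∎$$

### F. One signature determines the field locally

Call $f\in\mathcal H$ *generic* if it has the following properties.

- **(G1)** All complex zeros of $f'$ are simple, and $f$ takes distinct values at them.
- **(G2)** For every $L$, each component of $\{|f|\le L\}$ that meets $\mathbb R$ is bounded.
- **(G3)** The curve $(f(t),f'(t))$ visits every nonempty open subset of $\mathbb R^2$ at arbitrarily large positive and negative $t$.

**Lemma 3.5.** *Almost surely, $g_\infty$ is generic.*

*Proof:* Ergodicity gives (G3).

Values and derivatives of $g_\infty$ at distinct points are jointly nondegenerate, apart from conjugation symmetry. A failure of (G1) imposes more real equations than there are location parameters, whether the points are real, nonreal or conjugate. Bulinskaya's lemma [14] gives (G1).

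For (G2), fix an integer $L$. Call $t\in\mathbb R$ *enclosed* if some real $t_1<t<t_2$ lie in one component of $\{|g_\infty|>L\}$. By (G3) and Fact 2.2(d), every $t$ with $|t|$ large is enclosed. The remaining points form a bounded stationary random set, which is therefore almost surely empty.

Join $t_1$ to $t_2$ within their component. By reflection, the path can be taken in the closed upper half-plane. The path and its mirror image surround $t$ whenever $|g_\infty(t)|\le L$. This proves (G2). ∎

**Lemma 3.6.** *Let $f,g$ be generic, with critical points $y,x$.*

*(a) If $J_K(f,y)=J_K(g,x)$ for all $K$, then $f(y\pm z)\equiv g(x+z)$ for one choice of sign.*

*(b) If $d\in\mathcal H$ tends to zero along $\mathbb R$ and $\dot J_K(g,x;d)=0$ for all $K$, then $d=0$.*

*Proof:* (a) We may assume that $x=y=0$ are maxima with value $c$. Let $t_\pm(v)$ and $s_\pm(v)$ be the right and left inverse branches of $f$ and $g$. The widths $t_+-t_-$ and $s_+-s_-$ agree. Thus $\Gamma=s_\pm-t_\pm$ is even in $\sqrt{c-v}$. It is analytic at $c$, with $\Gamma(c)=0$.

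Let $c_1$ be the higher of the two neighbouring minimum values of $f$. The width is analytic on $(c_1,c)$, and its derivative blows up at $c_1$. So $g$ has the same $c_1$. Reflect so that this minimum is on the right for both functions.

The left branches are regular at $c_1$ by (G1). Hence $\Gamma$ is analytic near $[c_1,c]$, and
$$g\big(t+\Gamma(f(t))\big)=f(t) \tag{6}$$
continues slightly past the right minimum. Choose a level $v_0$ just above $c_1$ that is not a complex critical value of $f$ or $g$. Near $v_0$ there are three distinct real inverse branches $t_1,t_2,t_3$ of $f$ such that $s_j=t_j+\Gamma$ are inverse branches of $g$.

We claim that $\Gamma$ is entire. Otherwise, its disc of convergence about $v_0$ has a singular boundary point $v_*$. Join $v_0$ to $v_*$ by an arc in the disc that avoids the countably many critical values, except possibly at its end. By (G2), all six branches stay bounded along the arc. They therefore continue along it and have finite limits.

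Near $v_*$ each branch is a power series in $\sqrt{v-v_*}$. Let $p_j$ and $q_j$ be the odd parts of $t_j$ and $s_j$. By (G1), at most two of the $t_j$ end at a critical point, and if two do, their odd parts are opposite. So $(p_1,p_2,p_3)$ is a permutation of $(p,0,0)$ or $(p,-p,0)$, with $p$ possibly zero. The same holds for the $q_j$.

Each $q_j-p_j$ equals the odd part $o$ of $\Gamma$. Suppose $o\ne0$. Both triples have a zero entry, so after relabelling, $(p_1,q_1)=(-o,0)$ and $(p_2,q_2)=(0,o)$. Then $p_3\in\{0,o\}$ and $q_3\in\{0,-o\}$, contradicting $q_3-p_3=o$. Thus $o=0$, and $\Gamma$ is regular at $v_*$. This proves the claim.

Now (6) holds on $\mathbb C$. The entire function $\varphi(t)=t+\Gamma(f(t))$ is injective, because $t=\varphi(t)-\Gamma(g(\varphi(t)))$. So $\varphi$ is affine, and hence so is $\Gamma\circ f$. As $f$ is not injective, $\Gamma$ is constant. Finally $\Gamma=\Gamma(c)=0$.

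(b) We have $d(x)=0$. Differentiating the definition of $t(\zeta)$ gives $\dot t(\zeta)=-(d/g')(t(\zeta))$, which is even in $\zeta$ by hypothesis. So $d=g'\,\Gamma_1(g)$ near $x$, with $\Gamma_1$ analytic.

Continue $\Gamma_1$ through $c_1$ along the regular branch. As above, $\Gamma_1=(d/g')\circ s_j$ for three distinct branches. At any $v_*$ one of them ends at a noncritical point, so $\Gamma_1$ is entire. Since $d(t)\to0$, (G3) forces $\Gamma_1=0$. ∎

**Lemma 3.7.** *Let $\mathcal K$ be a compact set of generic functions, and let $R_0,\delta>0$. There are $K$, $\eta>0$ and an open set $O\supset\mathcal K$ with the following property for large $b$.*

*Suppose $f,g\in O$ have critical points $y,x\in[0,1]$ with $|J_K(f,y)-J_K(g,x)|\le\eta$. Then, for one choice of sign and all $|z|\le2R_0$,*
$$|f(y\pm z)-g(x+z)|\le\delta,\qquad |h(y\pm z)-k(x+z)|\le\delta .$$
*The second bound holds for all $h,k\in V$ of norm at most $2$ with $|\dot J_K(f,y;h)-\dot J_K(g,x;k)|\le\eta$.*

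*Proof:* Otherwise take counterexamples with $K,b\to\infty$, $\eta\to0$ and $O$ shrinking to $\mathcal K$. Along a subsequence, $f,g,y,x$ converge. The limiting functions are generic and all their signatures agree. Lemma 3.6(a) provides a sign for which the first bound eventually holds.

The second bound must then fail for this sign and some $h,k$. By (1) and Montel's theorem, these have subsequential limits. The limits lie in $L^2(\mathbb R)$ and have bounded derivatives, so they tend to zero along $\mathbb R$. Lemma 3.6(b), applied to $h(y\pm\cdot)-k(x+\cdot)$, gives a contradiction. ∎

### G. Perturbations identify the partners

Fix an absolute $\delta_1>0$ such that $S(t)<1-3\delta_1$ for $\delta_0/2\le|t|\le M/2$. Let $x$ be a sharp point of $g$, with partner $y$. Call $x$

- *aligned* if $y$ is within $\delta_0/2$ of $x$;
- *tagged* if $(S_y,S_x)$ is within $\delta_1$ of $Z$.

When $f$ is shifted or reflected, the first components of $Z$ transform with it. Being tagged is unaffected.

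For tagged $x$ there is a test of alignment:
$$\text{if }|h(x)-k(x)|\le\delta_1\text{ for all }(h,k)\in Z\text{ of norm at most }2,\text{ then }x\text{ is aligned.} \tag{7}$$
Indeed, taking $(h,k)$ to be the projection of $(S_y,S_x)$ on $Z$ gives $S(x-y)\ge1-3\delta_1$.

**Lemma 3.8.** *Take $K,\eta,O$ from Lemma 3.7, with $R_0\ge\ell_0+1$ and $\delta\le\theta$. Let $f,g$ be typical. Suppose the signatures of partners agree within $\eta$ and $\dim Z\ge(1-\theta)M$. Then all but $C\sqrt\theta M$ sharp points of $g$ are tagged, with $C$ independent of $\theta$.*

*Proof:* Call partners $(y,x)$ *fine* if $f(\lfloor y\rfloor+\cdot)$ and $g(\lfloor x\rfloor+\cdot)$ lie in $O$. By (T4) and (4), at most $C\sqrt\theta M$ pairs are not fine. A critical point lies in at most $\ell_0$ of the intervals $(m,m+\ell_0)$. So (T4) shows that every $t$ outside a set of length $C\sqrt\theta M$ is within $\ell_0+1$ of a point $y$ in a fine pair.

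Let $\Pi$ be the orthogonal projection on $Z$, and put
$$q_f(t)=\|\Pi(S_t,0)\|^2,\qquad q_g(t)=\|\Pi(0,S_t)\|^2.$$
Thus $q_f(t)$ is the maximum of $h(t)^2$ over unit vectors $(h,k)\in Z$.

For $t$ as above, Lemma 3.7 gives a point $t'$ with $|h(t)-k(t')|\le\theta$. Since $h(t)^2+k(t')^2\le1$, we obtain $q_f(t)\le\frac12+\theta$. The same argument applies to $q_g$. Both functions are at most $1$ everywhere, and
$$\int_{\mathbb T}(q_f+q_g)=\dim Z\ge(1-\theta)M .$$
It follows that $\int_{\mathbb T}(\frac12-q_g)_+\le C\sqrt\theta M$.

The function $q_g$ is $2\pi$-Lipschitz, and sharp points are $\delta_0$-separated. Hence all but $C\sqrt\theta M$ of them satisfy $q_g(x)\ge\frac12-\delta_1^2/8$.

Finally, $h(y)-k(x)$ is a coordinate of $\mathcal L(h,k)$, so $\|\Pi(S_y,-S_x)\|\le b^{-B}$. For these points,
$$\|\Pi(S_y,S_x)\|^2\ge\big(2\sqrt{q_g(x)}-b^{-B}\big)^2\ge2-\delta_1^2 .$$
Since $\|(S_y,S_x)\|^2=2$, they are tagged. ∎

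### H. Agreement on an interval spreads

Let $\omega>0$ be a small absolute constant, to be chosen last in this subsection. Let $R$ be large in terms of $\omega$. Write $A\lesssim A'$ for $A\le e^{C\sqrt\omega R}A'$, with $C$ independent of $\omega$ and $R$.

For a set $\Lambda$ of sharp points of $g$, call $(g,\Lambda)$ *$R$-regular* if

- $|g(t)|\le e^{\omega R}(1+|t|)$ on $\mathbb R$;
- $|g'(m)|\ge e^{-\omega R}$ at all sites with $|m|\le2R$;
- every open interval of length $\omega R$ in $[-2R,2R]$ contains at least $0.7\omega R$ points of $\Lambda$.

Fact 2.2(a) then gives $|g(z)|\lesssim(1+|z|)e^{\pi|\operatorname{Im}z|}$, and Cauchy's estimates give the same for $g'$ and $g''$. If $d\in V$ satisfies $|d(t)|\lesssim1+|t|$ on $\mathbb R$ and $|d|\lesssim e^{-P}$ on $[-a,a]$, the same fact gives, for $D>0$,
$$|d(z)|\lesssim\exp\big(-P+(\pi+P/D)|\operatorname{Im}z|\big)\qquad(|\operatorname{Re}z|\le a-D,\ |z|\le3R). \tag{8}$$

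**Lemma 3.9.** *There is an absolute $\alpha\in(0,1)$ with the following property. Let $(g,\Lambda)$ be $R$-regular, and let $d\in V$ satisfy $|d(t)|\lesssim1+|t|$. Let $P,Q\ge0$, $a\le R$ and $a'=a-20(P+Q)\ge0$. Suppose that*
$$|d|\lesssim e^{-P}\ \text{ on }[-a,a],\qquad |\dot J_0(g,x;d)|\lesssim e^{-P-Q}\ \text{ on }\Lambda\cap[-a,a].$$
*Then*
$$\Big|d-\frac{d(0)}{g'(0)}\,g'\Big|\lesssim e^{-P-\alpha Q}\quad\text{on }[-a',a'].$$

*Proof:* The claim is immediate if $Q\le\sqrt\omega R$, so assume otherwise. Put $W=d'g'-dg''$. At a critical point of $g$,
$$W=-dg'',\qquad W'=-dg''',\qquad W''=g''\big(d''-d'g'''/g''\big)-dg''''.$$
By (2), all three are $\lesssim e^{-P-Q}$ on $\Lambda\cap[-a,a]$.

Take $z_0$ within distance $3$ of $[-a',a']$. Consider the disc about $z_0$ of radius $r=\lambda Q$, where $\lambda\le1$ is a small absolute constant. On this disc, (8) with $D=10(P+Q)$ gives
$$|W(z)|\lesssim\exp\big(-P+(2\pi+0.1)|\operatorname{Im}z|\big).$$

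Let $p$ be the Hermite polynomial matching $W,W',W''$ at the points $x_0<\dots<x_N$ of $\Lambda$ in the disc. On the disc of radius $r+1$, the $j$th Lagrange polynomial $l_j$ is bounded by
$$\frac{(2r+1)^N}{\delta_0^N\,j!\,(N-j)!}\le e^{Cr}.$$
The polynomial $p$ is the sum of the $l_j^3$, each multiplied by the quadratic Taylor polynomial of $W/l_j^3$ at $x_j$. Hence $|p|\lesssim e^{Cr-P-Q}\le e^{-P-Q/2}$ on the disc, for small $\lambda$.

The function $W-p$ has a triple zero at each $x_j$. For $u\le r$, the number $N(u)$ of these points within distance $u$ of $z_0$ is at least $0.7(2u-6-\omega R)$. Therefore
$$3\int_0^r\frac{N(u)}u\,du\ge4.2\,r-C\sqrt\omega R .$$
The mean of $(2\pi+0.1)|\operatorname{Im}z|$ on the boundary circle is at most $4.1r+C$. Jensen's formula for $W-p$ now yields
$$|W(z_0)|\lesssim e^{-P-\alpha Q},\qquad\alpha=\lambda/10 .$$

By Fact 2.2(b), each site with $|m|\le a'+1$ is the centre of a circle of radius between $1$ and $3/2$ on which $1/|g'|\lesssim1$. Consecutive circles intersect. Integrate $(d/g')'=W/g'^2$ along them. This gives a constant $\beta$ with $|d-\beta g'|\lesssim e^{-P-\alpha Q}$ on all the circles, and hence inside them. Evaluating at $0$ allows us to replace $\beta$ by $d(0)/g'(0)$. ∎

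**Lemma 3.10.** *For each fixed $\gamma>0$ there is $\kappa\in(0,1/16)$ with the following property. If $d\in V$ and*
$$|d(t)|\lesssim(1+|t|)e^{-\gamma(R-|t|)_+}\quad\text{on }\mathbb R,$$
*then $|d|\lesssim e^{-4\kappa R}$ within distance $2$ of $[-(1+\kappa)R,(1+\kappa)R]$.*

*Proof:* Let $z_0$ be such a point, say with $t=\operatorname{Re}z_0\ge0$. Put $r=\kappa R$ and let $|z-z_0|=r$. For $s=t-u$ with $4r\le u\le R/2$, we have $R-|s|\ge u/2$ and $|z-s|\le2u$. Fact 2.2(a) gives
$$\log|d(z)|\le C\sqrt\omega R+\Big(\pi-\frac\gamma{8\pi}\log\frac1{8\kappa}\Big)|\operatorname{Im}z|.$$
Choose $\kappa$ so that the bracket is at most $-2\pi$. The mean of $|\operatorname{Im}z|$ on the circle is at least $2r/\pi$. Subharmonicity finishes the proof. ∎

Put $\gamma_1=\alpha/123$, and fix the $\kappa$ corresponding to $\gamma=\alpha\gamma_1/3$. Say that $f$ is *$R$-close* to $g$ if $|f-g|\le e^{-\kappa R}$ at all complex points within distance $1$ of $[-R,R]$.

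**Lemma 3.11.** *The following holds for sufficiently small $\omega$. Let $(g,\Lambda)$ be $R$-regular, and let $|f(t)|\le e^{\omega R}(1+|t|)$. Suppose that $f$ is $R$-close to $g$ and that every point of $\Lambda\cap[-R,R]$ is aligned. Suppose also that the signatures of partners agree within $e^{-2R}$, and that $b^{-B}\le e^{-R}$.*

*Then, after shifting $f$ by at most $e^{-\kappa R/2}$, it is $(1+\kappa)R$-close to $g$, and every tagged point in $[-(1+\kappa)R,(1+\kappa)R]$ is aligned.*

*Proof:* Since $|g'(0)|\ge e^{-\omega R}$, a shift of size $\lesssim e^{-\kappa R}$ makes $d=f-g$ vanish at $0$. After this shift, $|d|\le e^{-\kappa R/2}$ within distance $1$ of $[-R,R]$. The points of $\Lambda\cap[-R,R]$ remain within $\delta_0$ of their partners, so (3) applies to them.

Suppose that $|d|\le e^{-P}$ on $[-a,a]$, where $P\ge\kappa R/2$ and $41P\le a\le R$. By (8), $|d|\lesssim e^{-P}$ within distance $1$ of $[-a+P,a-P]$. By (3), $|\dot J_0(g,x;d)|\lesssim e^{-2P}$ at the points of $\Lambda$ in that interval. Lemma 3.9 with $Q=P$ gives, for small $\omega$,
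$$|d|\le e^{-(1+\alpha/2)P}\quad\text{on }[-a+41P,\,a-41P].$$

Iterate, with $P_j=(1+\alpha/2)^j\kappa R/2$, $a_0=R$ and $a_{j+1}=a_j-41P_j$. Given $|t|\le R$, take the last $j$ with $a_j\ge|t|$. Then $R-|t|<R-a_{j+1}\le123P_j/\alpha$. Therefore
$$|d(t)|\le e^{-\gamma_1(R-|t|)}\qquad(|t|\le R). \tag{9}$$
Lemma 3.10 proves the first assertion.

Now let $(h,k)\in Z$ have norm at most $2$, and put $u=h-k$. Fix $|t|\le R$ and let $D=(R-|t|)/3$. By (9) and (8), $|d|\lesssim e^{-\gamma_1D}$ within distance $1$ of $[-|t|-D,|t|+D]$. The second line of (3) and the definition of $Z$ give $|\dot J_0(g,x;u)|\lesssim e^{-\gamma_1D}$ at the points of $\Lambda$ there.

Apply Lemma 3.9 with $P=0$ and $Q=\gamma_1D$. With $\beta=u(0)/g'(0)$, which satisfies $|\beta|\lesssim1$, we obtain
$$|u(t)-\beta g'(t)|\lesssim e^{-\gamma(R-|t|)} .$$
Lemma 3.10 therefore applies to $u-\beta g'$. At critical points of $g$ in the enlarged interval it gives $|h(x)-k(x)|\le\delta_1$. The second assertion follows from (7). ∎

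### I. Proof of Theorem 3.2

The constants $H,\delta_0,\delta_1,\alpha,\kappa,\omega$ are fixed. Choose the others in this order.

1. Take $\theta$ small, and $\ell_0$ as in Lemma 3.2.
2. By Lemma 3.5 and inner regularity, take a compact set $\mathcal K$ of generic functions with $\mathbb P(g_\infty\in\mathcal K)>1-\theta/2$.
3. Take $R_0$ large and $\delta=\min(\theta,\delta_1,e^{-R_0})$. Obtain $K,\eta,O$ from Lemma 3.7.
4. Take $A$ large, and then $B$ much larger than $A$.
5. Take $B'$ as in Lemma 3.4. Enlarge it so that the error in Lemma 3.3(b) is at most $b^{-2B}$ when $\varepsilon\le b^{-B'}$.

None of these depends on $b$. Let $\mathcal G_b$ consist of the typical fields outside $\mathcal E_b$. Then $\mu(\mathcal G_b)\to1$.

Let $f,g\in\mathcal G_b$, and let $\varepsilon>0$ bound $\|F_f-F_g\|_\infty$. It suffices to show that $\operatorname{dist}(f,g)\le b^C\varepsilon$. Since $\operatorname{dist}(f,g)\le2\log b$, we may assume $\varepsilon\le b^{-B'}$.

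*Step 1: a starting interval.* Let $Y(m)$ be the number of untagged sharp points of $g$ in $[m,m+1)$, plus one if $m$ is exceptional in (T4). By Lemma 3.8, $\sum_mY(m)\le C\sqrt\theta M$.

Apply the Hardy–Littlewood maximal inequality. For all but $C\theta^{1/4}M$ sites, every average of $Y$ centred at the site is at most $\theta^{1/4}$, and every such average of $X_g^2$ or $X_f^2$ is at most $1/\theta$.

There are at least $0.7M$ pairs of partners. By (4), all but $C\theta^{1/8}M$ of them are fine and have both $\lfloor x\rfloor$ and $\lfloor y\rfloor$ among these sites. Fix one such pair. Translate $g$ by an integer so that $x\in[0,1)$. Replace $f$ by $f(y\pm(\cdot-x))$, with the sign from Lemma 3.7.

Let $\Lambda$ be the set of tagged points, and let $R_0\le R\le B\log b$. We have
$$X_g(m)^2\le(2|m|+1)/\theta,\qquad |f(t)|\le C(1+|t|)/\sqrt\theta .$$
Sum the counts in (T4) over the intervals $(m,m+\ell_0)$ contained in a given interval of length $\omega R$ in $[-2R,2R]$. That interval is seen to contain at least
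$$0.72(\omega R-\ell_0-1)-5\theta^{1/4}R\ge0.7\omega R$$
tagged points. Thus $(g,\Lambda)$ is $R$-regular throughout this range.

By Lemma 3.7 and (7), $f$ is $R_0$-close to $g$ and all tagged points in $[-R_0,R_0]$ are aligned.

*Step 2: growth to logarithmic length.* Apply Lemma 3.11 with $R=(1+\kappa)^jR_0$ for as long as $R\le B\log b$. The shifts have total size at most $1$, so the growth bound on $f$ persists. At the end, $f$ is $(B\log b)$-close to $g$.

*Step 3: the whole period.* Now let $\Lambda$ be the set of all sharp points. By (T1) and (T2), $(g,\Lambda)$ is $R$-regular about every site whenever $A\log b\le R\le B\log b$.

Take $R=B\log b$, and suppose that $f$ is $R$-close to $g$ about the site $m$. For each sharp $x\in[m-R,m+R]$, the field $f$ has a critical point whose position and value differ from those of $x$ by at most $Cb^{-\kappa B}$. By the separation of critical values, this point is the partner of $x$. So all these sharp points are aligned.

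Lemma 3.11 makes $f$ $R$-close to $g$ about $m+1$, after a shift of at most $b^{-\kappa B/2}$. Repeating this $M$ times gives $\|f-g\|_\infty\le b^{2-\kappa B/2}$. After one further shift, $d=f-g$ satisfies
$$d(0)=0,\qquad\rho:=\|d\|_\infty\le b^{5-\kappa B/2}. \tag{10}$$

*Step 4: the Lipschitz bound.* Assume $\rho>0$, and put $R=A\log b$ and $Q=R/40$. Suppose that $|\dot J_0(g,x;d)|\le\rho e^{-Q}$ at every sharp point.

Apply Lemma 3.9 to $d/\rho$ about each site $m$, with $P=0$ and $a=R$. Since $\omega$ is small and $A$ is large,
$$|d-\beta_mg'|\le\rho b^{-5}\ \text{ on }[m-1,m+1],\qquad\beta_m=d(m)/g'(m).$$
Evaluating at $m+1$ gives $|\beta_{m+1}-\beta_m|\le\rho b^{-3}$. As $\beta_0=0$, we get $|\beta_m|\le3\rho b^{-2}$ throughout a period. Hence $\|d\|_\infty<\rho$, a contradiction.

So the supposed bound fails at some sharp point. There, (3) and Lemma 3.3(c) give
$$\rho\,b^{-A/40}\le C\rho^2+b^C\varepsilon^{\nu^2}(\rho+\varepsilon)^{1-\nu^2}.$$
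By (10) and the choice of $B$, the term $C\rho^2$ is at most half the left side. Thus either $\rho\le\varepsilon$ or $\rho^{\nu^2}\le b^C\varepsilon^{\nu^2}$. In both cases $\operatorname{dist}(f,g)\le\rho\le b^C\varepsilon$. ∎

## IV. Conclusions

For typical bandlimited fields and perfect readings, order information improves the distortion bound $b^C/n$ obtained here to the bound $O(b^3/n)$ of [1], and fixes a shift and a reflection. It is not needed for recovery with polynomially many sensors. With noise of fixed variance, such recovery from unordered readings is impossible.

The exponent $C$ is not explicit, because Lemma 3.7 uses compactness. The estimate is also not claimed to be computable in polynomial time. The best exponent, an efficient algorithm and fields in two or more dimensions are left open.
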